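# On the High-SNR Capacity Bound for the Wiener Phase-Noise Channel: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the high-SNR upper bound of Khanzadi, Krishnan, Söder, and Eriksson on the capacity of the discrete-time Wiener phase-noise channel under an average-power constraint. The channel is written as a degraded version of two parallel additive-noise channels, one on the real line and one on the circle. Data processing and Gibbs' inequality then give the bound at every signal-to-noise ratio (SNR), with an explicit remainder that vanishes at high SNR for each fixed phase-noise variance. The published statement omits a positive constant caused by phase wrapping, which is below $10^{-213}$ at the variances its authors evaluate. We prove the bound with this constant included, and show that it fails with any smaller constant.

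*Index Terms*—Phase noise, Wiener process, channel capacity, data processing.

## I. Introduction

Oscillator phase noise limits the information that the phase of a signal can carry, however large the transmit power is. At high SNR, additional power therefore helps only through the amplitude, and the main work in bounding the capacity lies in the amplitude channel.

For stationary phase noise of finite entropy rate, Lapidoth [1] determined the capacity up to a term that vanishes at high SNR. His converse combines duality with the theory of input distributions that escape to infinity [2]. For Wiener phase noise, Khanzadi *et al.* [3] introduced an expression $C_{\tilde{\mathrm U}}$, recalled in (22) below, which follows their simulated rates over a wide SNR range. Their main result [3, Prop. 2] is stated as

$$C(\mathsf{SNR})\le C_{\tilde{\mathrm U}}(\mathsf{SNR})+o(1),\qquad \mathsf{SNR}\to\infty. \tag{1}$$

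Their argument restricts the input to be circularly symmetric and stationary, applies duality, invokes escape to infinity, and passes to the limit in two differential entropies.

A simpler treatment of the phase is known. In [4, Eq. (37)] and [5], the capacity is bounded by that of the noncoherent channel plus that of a modulo-$2\pi$ additive channel. The difficulty then remains in the noncoherent term, for which Barletta and Kramer [5] quote [1]. Barletta and Rini [6, Th. IV.2] treat this term by Bessel-function estimates. Their closed-form bound stays $\frac12\ln 8\pi e$ nats above the high-SNR asymptote.

These arguments all work with the received amplitude. Its conditional distribution is Rician, with an entropy that depends on the input and falls below the Gaussian value for small inputs. Escape to infinity is the tool that removes those inputs.

### Contributions

We avoid the Rician distribution by giving the receiver the *signed* in-phase component of the output, together with the phase of the signal before noise is added. The noise is then additive in both observations, so its entropy does not depend on the input. In Sections III and IV, this leads to

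$$C(\mathsf{SNR})\le C_{\tilde{\mathrm U}}(\mathsf{SNR})+\delta+\frac{1}{(1+\mathsf{SNR})^{1/3}}+\frac{1}{\sigma_\Delta(1+\mathsf{SNR})^{1/2}} \tag{2}$$

for every SNR and every innovation variance $\sigma_\Delta^2>0$. The proof treats all inputs and all block lengths directly. It needs no symmetry or stationarity reduction, no escape to infinity, and no limit theorem for entropy.

The constant $\delta$ is the entropy that a phase increment loses when it is reduced modulo $2\pi$. It is missing from (1) because [3] treats the output phase as an angle in the output entropy, but as a real number in the conditional entropy. If wrapping is neglected in the same way, (2) gives (1). For the actual channel, we show that $C-C_{\tilde{\mathrm U}}\to\delta>0$ for each fixed $\sigma_\Delta>0$. Thus (1) is false when read literally, and (2) is its sharp form. The correction has no numerical effect on the examples in [3].

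Several ingredients are borrowed. Rotating the additive noise is standard and is also done in [3]. The wrapped phase term appears in [1], [4]–[6]. Auxiliary densities with a narrow Gaussian tail outside the input range come from duality bounds for optical intensity channels [7], [8]. The lower bound, needed only to show that $\delta$ cannot be removed, reproves the achievability result of [1] for this channel, using differential detection as in [9]. To our knowledge, the new step is the reduction of the sharp converse to a real Gaussian channel with nonnegative input.

### Organization of the Paper

Section II describes the channel and the two additive channels behind it. Sections III and IV contain the complete proof of (2), and Section V shows that it is asymptotically exact. Appendix I estimates $\delta$. Appendix II covers an intermediate bound of [3] that our proof bypasses.

### Notation

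Logarithms are natural; division by $\ln2$ gives the expressions in bits used in [3]. Boldface letters denote vectors of length $n$. We write $[t]\in[0,2\pi)$ for $t$ modulo $2\pi$, and $t^\pm=\max\{\pm t,0\}$.

We use the chain rule, the data-processing inequality, the fact that conditioning does not increase entropy, and Gibbs' inequality [10]. The last states that

$$h(u)\le-\mathbb E[\ln g(u)] \tag{3}$$

for every probability density $g$. The half-normal density with second moment $P$ is $\sqrt{2/(\pi P)}\,e^{-s^2/(2P)}$, $s\ge0$. Its entropy is $\frac12\ln(\pi eP/2)$. By (3), no nonnegative random variable with second moment $P$ has larger entropy.

## II. System Model

### A. The channel

We consider

$$y_k=x_ke^{j\phi_k}+w_k,\qquad \phi_k=\phi_{k-1}+\Delta_k,\qquad k=1,\dots,n, \tag{4}$$

where $w_k\sim\mathcal{CN}(0,2\sigma_{\mathrm W}^2)$ and $\Delta_k\sim\mathcal N(0,\sigma_\Delta^2)$, with $\sigma_{\mathrm W},\sigma_\Delta>0$. The input vector $\mathbf x$, the initial phase $\phi_0$, and all the $w_k$ and $\Delta_k$ are mutually independent. The distribution of $\phi_0$ is arbitrary.

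Let $f$ be the density of $\Delta\sim\mathcal N(0,\sigma_\Delta^2)$. The function $p(t)=\sum_{m\in\mathbb Z}f(t+2\pi m)$ is positive, continuous, and periodic, and on $[0,2\pi)$ it is the density of $[\Delta]$. We define

$$\delta\triangleq\frac12\ln 2\pi e\sigma_\Delta^2-h([\Delta])=\mathbb E\left[\ln\frac{p(\Delta)}{f(\Delta)}\right]. \tag{5}$$

This constant depends only on $\sigma_\Delta$, and it is positive because $p>f$.

### B. Amplitude and phase input-output relations

Write $x_k=R_ke^{j\Theta_k}$ with $R_k\ge0$, taking $\Theta_k=0$ if $x_k=0$. Let $w_{k,\parallel}$ and $w_{k,\perp}$ be the real and imaginary parts of $w_ke^{-j(\Theta_k+\phi_k)}$. Given $(\mathbf x,\boldsymbol\phi)$, these $2n$ variables are independent and identically distributed (iid) $\mathcal N(0,\sigma_{\mathrm W}^2)$, by circular symmetry of the noise. Hence $\mathbf x$, $\boldsymbol\phi$, $\mathbf w_\parallel$, and $\mathbf w_\perp$ are mutually independent. The channel (4) becomes

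$$y_k=(v_k+jw_{k,\perp})\,e^{j\psi_k}, \tag{6}$$

where

$$v_k\triangleq R_k+w_{k,\parallel},\qquad \psi_k\triangleq[\Theta_k+\phi_k]. \tag{7}$$

These identities are exact. Note that $v_k$ may be negative.

### C. Definition of Capacity

The capacity is

$$C(\mathsf{SNR})=\lim_{n\to\infty}\sup\frac1nI(\mathbf x;\mathbf y), \tag{8}$$

with the supremum taken over inputs that satisfy $\frac1n\sum_k\mathbb E[R_k^2]\le E_{\mathrm s}$. We set $\mathsf{SNR}=E_{\mathrm s}/(2\sigma_{\mathrm W}^2)$ and

$$P\triangleq E_{\mathrm s}+2\sigma_{\mathrm W}^2,\qquad \rho\triangleq\frac{P}{2\sigma_{\mathrm W}^2}=1+\mathsf{SNR}. \tag{9}$$

## III. Mutual Information

By (6), $\mathbf y$ is a function of $(\mathbf v,\boldsymbol\psi)$ and of $\mathbf w_\perp$, which is independent of $(\mathbf x,\mathbf v,\boldsymbol\psi)$. Thus $\mathbf x\to(\mathbf v,\boldsymbol\psi)\to\mathbf y$ is a Markov chain. For every admissible input,

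$$I(\mathbf x;\mathbf y)\le I(\mathbf x;\mathbf v,\boldsymbol\psi) \tag{10}$$

$$=h(\mathbf v,\boldsymbol\psi)-h(\mathbf w_\parallel)-h([\boldsymbol\phi]) \tag{11}$$

$$\le\sum_{k=1}^nh(v_k)+n\ln2\pi-\frac n2\ln2\pi e\sigma_{\mathrm W}^2-h([\boldsymbol\phi]). \tag{12}$$

Here, (10) is data processing. Equality (11) holds because, given $\mathbf x$, the pair $(\mathbf v,\boldsymbol\psi)$ is a translate of the independent pair $(\mathbf w_\parallel,[\boldsymbol\phi])$, with phases translated modulo $2\pi$. In (12), we used subadditivity of entropy and $h(\psi_k)\le\ln2\pi$. All these entropies are finite, since the variables have bounded densities and finite second moments.

The chain rule and further conditioning give

$$h([\boldsymbol\phi])\ge\sum_{k=1}^nh([\phi_k]\mid\phi_0,\dots,\phi_{k-1})=n\,h([\Delta]). \tag{13}$$

Inserting (13) and (5) into (12), we arrive at

$$\frac1nI(\mathbf x;\mathbf y)\le\frac1n\sum_{k=1}^nh(v_k)-\ln(e\sigma_{\mathrm W}\sigma_\Delta)+\delta. \tag{14}$$

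## IV. Capacity Upper Bound

### A. The entropy of the in-phase component

If the $v_k$ were nonnegative, the half-normal entropy would bound the average in (14). To allow for negative values, we attach a narrower half-normal density on the left. For $\epsilon>0$, let

$$g(v)=\frac{1}{(1+\epsilon)\sqrt{\pi P/2}}\exp\left(-\frac{(v^+)^2}{2P}-\frac{(v^-)^2}{2\epsilon^2P}\right),\qquad v\in\mathbb R, \tag{15}$$

which integrates to one. We have

$$\frac1n\sum_{k=1}^n\mathbb E[(v_k^+)^2]\le E_{\mathrm s}+\sigma_{\mathrm W}^2\le P,\qquad \mathbb E[(v_k^-)^2]\le\frac{\sigma_{\mathrm W}^2}{2}. \tag{16}$$

The first bound follows from the power constraint. The second holds because $R_k\ge0$ implies $v_k^-\le w_{k,\parallel}^-$. Consequently,

$$\frac1n\sum_{k=1}^nh(v_k)\le\frac12\ln\frac{\pi eP}{2}+\ln(1+\epsilon)+\frac1{8\epsilon^2\rho} \tag{17}$$

$$\le\frac12\ln\frac{\pi eP}{2}+\rho^{-1/3}. \tag{18}$$

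In (17), we applied (3) with (15) and (16). In (18), we used $\ln(1+\epsilon)\le\epsilon$ and chose $\epsilon=\frac12\rho^{-1/3}$. Together with (14), this gives

$$C(\mathsf{SNR})\le L+\rho^{-1/3}, \tag{19}$$

where

$$L\triangleq\frac12\ln\frac{\pi eP}{2}-\ln(e\sigma_{\mathrm W}\sigma_\Delta)+\delta=\frac12\ln\frac\rho2+\ln2\pi-h([\Delta]). \tag{20}$$

### B. Comparison with $C_{\tilde{\mathrm U}}$

The bound of [3] is defined through the density

$$q(s)=\frac{\alpha\,e^{-\beta s^2}}{\sqrt{\sigma_{\mathrm W}^2/s^2+\sigma_\Delta^2}},\qquad s>0, \tag{21}$$

where $\alpha,\beta>0$ are such that $q$ has total mass one and second moment $P$. These are the parameters $\alpha_{\mathrm U}(\mu=0)$ and $\beta_{\mathrm U}(\mu=0)$ of [3], and

$$C_{\tilde{\mathrm U}}(\mathsf{SNR})\triangleq\beta P-\frac12\ln\left(\sigma_{\mathrm W}^2e^2\alpha^2\right). \tag{22}$$

We will not need the values of $\alpha$ and $\beta$. Put $c=\sigma_{\mathrm W}/\sigma_\Delta$. Taking logarithms in (21) shows that every random variable $s>0$ with $\mathbb E[s^2]=P$ satisfies

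$$-\mathbb E[\ln q(s)]-\ln(e\sigma_{\mathrm W}\sigma_\Delta)=C_{\tilde{\mathrm U}}+\frac12\mathbb E\left[\ln\left(1+\frac{c^2}{s^2}\right)\right]. \tag{23}$$

Let $s$ be half-normal. By (3) and (20), the left side of (23) is at least $L-\delta$. The density of $s$ is at most $\sqrt{2/(\pi P)}$, so

$$L-\delta\le C_{\tilde{\mathrm U}}+\frac1{\sqrt{2\pi P}}\int_0^\infty\ln\left(1+\frac{c^2}{s^2}\right)\mathrm ds=C_{\tilde{\mathrm U}}+\frac{\sqrt\pi}{2\sigma_\Delta\sqrt\rho}. \tag{24}$$

The integral equals $\pi c$, as seen from the antiderivative $s\ln(1+c^2/s^2)+2c\arctan(s/c)$. We can now state the main result.

*Proposition 1:* For all $E_{\mathrm s},\sigma_{\mathrm W},\sigma_\Delta>0$, the capacity of the channel (4) satisfies

$$C(\mathsf{SNR})\le C_{\tilde{\mathrm U}}(\mathsf{SNR})+\delta+\rho^{-1/3}+\frac{1}{\sigma_\Delta\sqrt\rho}. \tag{25}$$

In particular, for fixed $\sigma_\Delta$, we have $C\le C_{\tilde{\mathrm U}}+\delta+o(1)$ as $\mathsf{SNR}\to\infty$.

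*Proof:* Combine (19) and (24), and use $\sqrt\pi<2$. ∎

The Wiener model entered the proof of (19) only through (13). For any stationary phase noise of finite entropy rate, independent of the input and the additive noise, (19) therefore holds with that rate in place of $h([\Delta])$ in the last expression of (20). This is the converse part of the expansion in [1], with an explicit remainder.

## V. Capacity Lower Bound

The proof of the upper bound is complete. This section shows that $\delta$ cannot be replaced by a smaller constant.

Let $R_k=\sqrt{E_{\mathrm s}}\,|z_k|$, where $z_k\sim\mathcal N(0,1)$, and let $\Theta_k$ be uniform on $[0,2\pi)$, with all these variables independent. Define $r_k\ge0$ and $N_k\in(-\pi,\pi]$ by $r_ke^{jN_k}=v_k+jw_{k,\perp}$. By (6), $y_k$ has amplitude $r_k$ and phase $\theta_k=[\Theta_k+\phi_k+N_k]$. Hence, for $k\ge2$,

$$\Theta_k=[\Theta_{k-1}+\theta_k-\theta_{k-1}-a_k],\qquad a_k\triangleq\Delta_k+N_k-N_{k-1}. \tag{26}$$

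It follows that

$$h(\mathbf R,\boldsymbol\Theta\mid\mathbf y)\le\sum_{k=1}^nh(R_k\mid\mathbf y)+h(\Theta_1)+\sum_{k=2}^nh(\Theta_k\mid\Theta_{k-1},\mathbf y) \tag{27}$$

$$\le n\,h(r_1-R_1)+\ln2\pi+(n-1)\,h([a_2]). \tag{28}$$

Here, (27) is the chain rule with some conditioning removed. In (28), we translated and reflected each variable using the quantities on which it is conditioned, and then dropped the conditioning. We subtract (28) from $h(\mathbf R,\boldsymbol\Theta)=\frac n2\ln(\pi eE_{\mathrm s}/2)+n\ln2\pi$, divide by $n$, and let $n\to\infty$:

$$C(\mathsf{SNR})\ge\frac12\ln\frac{\pi eE_{\mathrm s}}2-h(r_1-R_1)+\ln2\pi-h([a_2]) \tag{29}$$

$$\ge\frac12\ln\frac{E_{\mathrm s}}{4\,\mathbb E[(r_1-R_1)^2]}+\ln2\pi+\mathbb E[\ln p(a_2)]. \tag{30}$$

In (30), we applied (3) to $r_1-R_1$ with the zero-mean Gaussian density of the same second moment, and to $[a_2]$ with the density $p$.

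Both $C$ and $L$ depend on $E_{\mathrm s}$ and $\sigma_{\mathrm W}$ only through the SNR, so we may fix $\sigma_{\mathrm W}$ and let $E_{\mathrm s}\to\infty$. Almost surely $R_k\to\infty$, and therefore $r_1-R_1\to w_{1,\parallel}$ and $a_2\to\Delta_2$. Moreover, $|r_1-R_1|\le|w_1|$, and $\ln p$ is bounded and continuous. Dominated convergence gives

$$\mathbb E[(r_1-R_1)^2]\to\sigma_{\mathrm W}^2,\qquad \mathbb E[\ln p(a_2)]\to-h([\Delta]).$$

By (30) and (20), we conclude that

$$C(\mathsf{SNR})\ge L-o(1). \tag{31}$$

*Proposition 2:* For every fixed $\sigma_\Delta>0$,

$$\lim_{\mathsf{SNR}\to\infty}\big(C(\mathsf{SNR})-C_{\tilde{\mathrm U}}(\mathsf{SNR})\big)=\delta>0. \tag{32}$$

*Proof:* In (23), let $s$ have density $q$. Then $-\mathbb E[\ln q(s)]=h(s)\le\frac12\ln(\pi eP/2)$, and the last term of (23) is nonnegative. Thus $C_{\tilde{\mathrm U}}\le L-\delta$, and (31) yields $C\ge C_{\tilde{\mathrm U}}+\delta-o(1)$. Proposition 1 gives the reverse inequality. ∎

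## VI. Conclusion

The discrete-time Wiener phase-noise channel is a degraded version of a real Gaussian channel with nonnegative input, used in parallel with an additive channel on the circle. Under an average-power constraint, this observation and two applications of Gibbs' inequality prove the bound of [3], corrected by the wrapping constant $\delta$, with an explicit remainder. For each fixed phase-noise variance, the correction is necessary and the corrected bound is asymptotically exact.

## Appendix I: Size of the Wrapping Constant

For nonnegative $b_m$, we have $\ln(1+\sum_mb_m)\le(\sum_mb_m)^{1/2}\le\sum_m\sqrt{b_m}$. Applying this in (5) gives

$$\delta\le\sum_{m\ne0}\int_{-\infty}^{\infty}\sqrt{f(t)f(t+2\pi m)}\,\mathrm dt=2\sum_{m\ge1}e^{-\pi^2m^2/(2\sigma_\Delta^2)}\le\frac{2}{e^{\pi^2/(2\sigma_\Delta^2)}-1}. \tag{33}$$

The numerical examples in [3] have $\sigma_\Delta^2\le10^{-2}$, for which $\delta<10^{-213}$. By (25) and (33), inequality (1) holds exactly as printed in the joint limit $\sigma_\Delta\to0$, $\sigma_\Delta^2\,\mathsf{SNR}\to\infty$.

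## Appendix II: The Intermediate Bound of [3]

On the way to (1), Khanzadi *et al.* derive a bound $C_{\mathrm U}$ that they evaluate by simulation [3, Eq. (39)]. It is not used above. For completeness, we give their argument with the phase wrapped and without the symmetry and stationarity reductions.

For $\mu\ge0$, let $q_\mu$ be (21) with $(s+\mu)^2$ in place of $s^2$ under the square root, and with parameters $\alpha_\mu,\beta_\mu$ fixed by the same two conditions. Take any admissible input, and define $r_k$, $N_k$, and $\theta_k$ as in Section V. Then

$$h(\mathbf r,\boldsymbol\theta)\le\sum_{k=1}^n\big(\ln2\pi-\mathbb E[\ln q_\mu(r_k)]\big), \tag{34}$$

$$h(\mathbf r,\boldsymbol\theta\mid\mathbf x)\ge\sum_{k=1}^nh(r_k,\theta_k\mid\mathbf x,y_1,\dots,y_{k-1},\phi_{k-1})=\sum_{k=1}^nh(r_k,[N_k+\Delta_k]\mid R_k). \tag{35}$$

Here, (34) follows from subadditivity and (3). The equality in (35) holds because $(\Delta_k,w_{k,\parallel},w_{k,\perp})$ is independent of the conditioning variables. Subtracting, and using $\sum_k\mathbb E[r_k^2]\le nP$, we obtain

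$$C(\mathsf{SNR})\le\ln\frac{2\pi}{\alpha_\mu}+\beta_\mu P+\sup_{R\ge0}\left\{\frac12\mathbb E\left[\ln\left(\frac{\sigma_{\mathrm W}^2}{(r+\mu)^2}+\sigma_\Delta^2\right)\right]-h(r,[N+\Delta])\right\}, \tag{36}$$

where $re^{jN}=R+w_\parallel+jw_\perp$ with $R$ deterministic. Optimizing over $\mu$ gives $C_{\mathrm U}$ with its phase entropy taken modulo $2\pi$.
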